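# Sample Complexity of Two-Stage and Nested Distortion Risk Models with Bounded Log-Concave Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the excess risk incurred when a convex recourse model with concave distortion functions is solved from $N$ samples per stage. The right-hand sides are stagewise independent, compactly supported and log-concave, or within a constant factor of such a law. Strong convexity is not assumed. For two stages, $n$ first-stage variables, costs of bounded range and distortion function $g$, the minimax expected excess risk has the exact order $g(n/N)$. For nested multistage models with Lipschitz value functions we give an explicit integral over the Kusuoka measures of the stages. For fixed horizon and dimension, this integral is the minimax excess risk up to powers of $\log N$, and sample average approximation attains it in the same sense. For Lipschitz distortion functions the rate is $1/N$ up to a logarithm, but the constant necessarily grows with the product of their slopes at zero. For the nested conditional value-at-risk at a fixed tail level $\alpha\le 1/3$, no method beats the order $N^{-1/2}$ in the worst case until $N$ is exponential in the horizon.

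## 1 Introduction

In [6] Claus and Spürkel studied the risk-averse two-stage problem
$$
\min\{h(x)+\rho_g[\varphi(z-\mathsf Tx)]\mid x\in X\},\qquad \varphi(t)=\min\{\mathsf q^\top y\mid \mathsf Wy=t,\ y\ge0\},\tag{1}
$$
where $\rho_g$ is the risk measure with distortion function $g$. Continuing [19] and [5], they gave sufficient conditions for strong convexity of the objective. Their motivation was that strong convexity yields stability under perturbations of the law of $z$ and fast convergence of sampling methods. They also showed that the property can fail in dimension one with a uniform law [6, Example 4].

We address the underlying question: how good a decision can be computed from $N$ samples, and how does this depend on the risk measure? We treat (1) together with its multistage version, in which the risk measures are nested.

### 1.1 Distortion risk measures and nested models

A *distortion function* is a continuous, nondecreasing, concave $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. We set $g=1$ on $[1,\infty)$. Its *Kusuoka measure* is the probability measure $\nu$ on $(0,1]$ with
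$$
g(u)=\int\min\{1,u/\alpha\}\,\nu(d\alpha).
$$
In particular $\nu((0,u])\le g(u)$ and $\int\alpha^{-1}\nu(d\alpha)=g'(0+)$.

For a bounded random variable $Y$ under a law $\mu$, put $q_Y(u)=\inf\{y\mid\mu(Y>y)\le u\}$. Then (cf. [10, Section 4.6] and [18])
$$
\rho_g^\mu[Y]=\int_0^1q_Y\,dg=\int \mathrm{CVaR}_\alpha[Y]\,\nu(d\alpha),\qquad
\mathrm{CVaR}_\alpha[Y]=\min_{\eta\in\mathbb R}\Big\{\eta+\frac1\alpha\mathbb E_\mu(Y-\eta)_+\Big\}.\tag{2}
$$
The minimum is attained at $q_Y(\alpha)$ if $\alpha<1$, and at every lower bound of $Y$ if $\alpha=1$.

Let $z_t\sim\mu_t$, $t=1,\dots,T$, be independent with values in $Z_t$. Let $g_t$ be distortion functions with Kusuoka measures $\nu_t$. The nested model (cf. [20]) is given by $Q_{T+1}=0$ and
$$
V_t(x,z)=\min_{y\in X_t}\{c_t(x,z,y)+Q_{t+1}(y)\},\qquad Q_t(x)=\rho_{g_t}^{\mu_t}[V_t(x,\cdot)],\qquad x\in X_{t-1}.\tag{3}
$$
Its optimal value is $v^*=\min_{X_0}(c_0+Q_1)$. Problem (1) corresponds to $T=1$. We work under the following conditions.

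- **A1** The sets $X_t\subset\mathbb R^n$ and $Z_t\subset\mathbb R^{s_t}$ are nonempty, compact and convex, and $\operatorname{diam}X_t\le D$. The function $c_0$ is convex and continuous. For $t\ge1$, $c_t$ is jointly convex and lower semicontinuous with values in $\mathbb R\cup\{\infty\}$. (Convexity)
- **A2** Whatever laws on $Z_1,\dots,Z_T$ are used in (3), each $V_t$ is finite, continuous and $L$-Lipschitz in $x$, and $|V_t(x,z)-V_t(x,z')|\le B$. (Relatively complete recourse with bounded range)
- **A3** There are $M\ge1$ and probability measures $\mu_t^0$ on $Z_t$ with log-concave Lebesgue densities such that $M^{-1}\mu_t^0\le\mu_t\le M\mu_t^0$. (Log-concavity up to a factor)

For linear models on polytopes with random right-hand sides and relatively complete recourse, A2 follows from Hoffman's lemma. Variables that are not passed to the next stage can be minimised out and do not count towards $n$. Condition A3 holds with $M=1$ for uniform and truncated normal laws on convex bodies. It holds with some $M$ for every density on a convex body that lies between two positive constants.

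A *policy* $\pi$ consists of $x_0\in X_0$ and Borel maps $\pi_t:X_{t-1}\times Z_t\to X_t$. Its risk $v(\pi)$ is obtained from the same recursion by inserting these decisions instead of minimising. Its *excess risk* is $\mathcal E(\pi)=v(\pi)-v^*$.

The laws $\mu_t$ are unknown, and we observe $N$ independent samples from each. A *rule* maps the samples to a policy and may use all other model data. The sample average approximation (SAA) replaces each $\mu_t$ in (3) by its empirical measure $\hat\mu_t$. This gives functions $\hat V_t$ and $\hat Q_t$. An SAA policy $\hat\pi$ minimises $c_t+\hat Q_{t+1}$ at every stage and in every state.

Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

### 1.2 Main results

**Theorem 1 (Two-stage models).** *Let $T=1$ and let $g$ be any distortion function.*

*(i) Under A1–A3 the rule (8) below, which uses $B$ and $M$, has expected excess risk at most $CM^2B\,g(n/N)$.*

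*(ii) For all $1\le n\le N$ there are a model (1) with complete recourse and $2^n$ laws, satisfying A1–A3 with $B=2$ and $M=1$, such that every rule has expected excess risk at least $g(n/N)/320$ under one of these laws.*

Thus the distortion function is also the optimal learning curve. The bound does not involve $L$, $D$, the number of random rows or the geometry of the recourse problem. For nested models, the role of $g$ is taken by
$$
\Psi_t(\varepsilon)=\int\min\Big\{1,\ \sqrt{\frac{\varepsilon}{\alpha_t}},\ \frac{\varepsilon}{\alpha_1\cdots\alpha_t}\Big\}\,\nu_1(d\alpha_1)\cdots\nu_t(d\alpha_t).
$$
Note that $\Psi_1=g_1$ and that $\Psi_t(k\varepsilon)\le k\Psi_t(\varepsilon)$ for $k\ge1$.

**Theorem 2 (Nested models).** *Let $g_1,\dots,g_T$ be any distortion functions.*

*(i) Assume A1–A3 and put $\ell=\log(3+NLD/B)$. Then every SAA policy satisfies*
$$
\mathbb E\,\mathcal E(\hat\pi)\le C\,T^2M^{T+1}B\sum_{t=1}^T\Psi_t\Big(\frac{n\ell}N\Big).
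$$

*(ii) For all $N\ge1$ and $1\le t\le T$ there are a linear model and two sequences of laws, satisfying A1–A3 with $n=M=L=1$, $B=5$ and $D=8$, such that every rule has, under one of the two sequences,*
$$
\mathbb E\,\mathcal E\ge\frac{\Psi_t(1/N)}{(C\log 2N)^t}.
$$

Fix $T$, $n$, $M$ and constants $B,L,D$ at least as large as in (ii). The minimax excess risk over this class is then $\max_t\Psi_t(1/N)$ up to powers of $\log N$, uniformly in the distortion functions. In the most common cases the lower bound needs no logarithms.

**Corollary 3.** *Let $T\ge2$. The upper bounds below hold for SAA under A1–A3 with $M=1$. The lower bounds hold for every rule, in the sense of Theorem 2(ii).*

*(a) Suppose that $\Lambda=\prod_tg_t'(0+)$ is finite. Then $\mathbb E\,\mathcal E(\hat\pi)\le CT^3B\Lambda\, n\ell/N$. For all $N\ge N_0(g_1,\dots,g_T)$ there is a lower bound $c\Lambda/N$.*

*(b) Suppose that every stage uses $\mathrm{CVaR}_\alpha$ with $\alpha\le1/3$. Then for all $N$ the upper and lower bounds are*
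$$
CT^3B\min\Big\{1,\sqrt{\frac{n\ell}{\alpha N}},\frac{n\ell}{\alpha^TN}\Big\}
\qquad\text{and}\qquad
c\min\Big\{1,\frac1{\sqrt{\alpha N}},\frac{(1-\alpha)^{T-1}}{\alpha^TN}\Big\}.
$$

*(c) Suppose that every stage uses the proportional hazard distortion $u^\gamma$ with $0<\gamma<1$. Then the bounds are $C_{\gamma,T}B(n\ell/N)^\gamma$ and $cN^{-\gamma}$.*

Three comments are in order.

Firstly, $g'(0+)>1$ for every distortion function other than the identity. By (a), nesting any fixed Lipschitz distortion other than the identity makes the constant in front of $1/N$ exponential in the horizon. This includes the usual mixtures of mean and CVaR.

Secondly, (b) shows that the order $(\alpha N)^{-1/2}$ cannot be improved for $1\le\alpha N\le((1-\alpha)/\alpha)^{2T-2}$, although all laws are log-concave and the state is one-dimensional.

Thirdly, the lower bounds are minimax statements, and the hard models depend on $N$. We do not claim that the dependence on $n$ in Theorem 2, or the factors $T^2$ and $M^{T+1}$, are optimal.

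### 1.3 Earlier work

Estimates obtained by uniform approximation of the objective do not go below the order $N^{-1/2}$. See [20] for the classical theory, [11, 13] for optimal values of risk-averse programs, and [3] for the sample complexity of risk-averse control. Rates of order $1/N$ are known under strong convexity or a nondegenerate Hessian, with constants depending on that curvature [1, 16].

For the risk-neutral newsvendor, log-concave demand was exploited in [15]. For general demand the order $N^{-1/2}$ is optimal [4], so A3 cannot simply be dropped. Factors exponential in the horizon also occur in reinforcement learning with iterated CVaR [9]. There they come from rarely visited states, whereas here every stage is sampled directly.

Lemma 4 below is a midpoint form of the variance inequality of Delalande and Mérigot [7] from optimal transport (see also [14, Theorem 2.1]), and we claim no novelty for it. The rule (8) is an exponentially weighted average [2], and its analysis uses a volume argument familiar from [12]. Theorem 8 is our main new tool. Its proof combines Prékopa's convexity of quantiles under log-concave laws [17] with the splitting of a threshold for comonotonic sums [8].

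We use three standard facts.

- *Prékopa–Leindler inequality* [17]. Let $\mu^0$ have a log-concave density on a convex set and let $0<\lambda<1$. If nonnegative measurable functions satisfy $h(\lambda a+(1-\lambda)b)\ge h_1(a)^\lambda h_2(b)^{1-\lambda}$ on that set, then $\mathbb E_{\mu^0}h\ge(\mathbb E_{\mu^0}h_1)^\lambda(\mathbb E_{\mu^0}h_2)^{1-\lambda}$.
- *Bernstein's inequality.* If $|h|\le1$, then $|\mathbb E_{\hat\mu}h-\mathbb E_\mu h|\le\sqrt{2k\operatorname{Var}_\mu(h)/N}+2k/N$ with probability at least $1-2e^{-k}$.
- *Two-point bound* [21]. If two densities satisfy $N\int(\sqrt{\theta_+}-\sqrt{\theta_-})^2\le1/4$, then every test based on $N$ samples errs with probability at least $1/4$ under one of them.

Where measurability in the sample is in question, expectations refer to the measurable majorants constructed in the proofs.

## 2 Joint properties of the expected excess and its sampling error

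In this section $X$ and $Z$ are compact and convex, and $\mu$ is a law on $Z$ as in A3.

**Lemma 4.** *Let $u:[0,1]\times Z\to\mathbb R$ be jointly convex and continuous, and write $u_s=u(s,\cdot)$. If $u_0$ and $u_1$ have oscillation at most $1$, then*
$$
\operatorname{Var}_\mu(u_0-u_1)\le60M^2\,\mathbb E_\mu\Big[\frac{u_0+u_1}2-u_{1/2}\Big].
$$

A short proof is given in the appendix.

Let $f:X\times Z\to\mathbb R$ be jointly convex and continuous, with oscillation at most $1$ in $z$ for each $x$. Let $F_\alpha(x)$ and $\hat F_\alpha(x)$ denote $\mathrm{CVaR}_\alpha[f(x,\cdot)]$ under $\mu$ and under the empirical measure $\hat\mu$. Put
$$
e_\alpha=\hat F_\alpha-F_\alpha,\qquad J_\alpha(a,b)=\tfrac12F_\alpha(a)+\tfrac12F_\alpha(b)-F_\alpha\big(\tfrac{a+b}2\big).
$$
Clearly $|e_\alpha|\le1$.

**Lemma 5.** *Fix $a,b\in X$, $\alpha,\kappa\in(0,1]$ and $k\ge1$. With probability at least $1-Ce^{-k}$,*
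$$
|e_\alpha(a)-e_\alpha(b)|\le\kappa J_\alpha(a,b)+\frac{CM^2k}{\kappa\alpha N}\tag{4}
$$
*and*
$$
|e_\alpha(a)|\le CM\sqrt{k/(\alpha N)}.\tag{5}
$$

*Proof.* Let $H(x,\eta)=\eta+\alpha^{-1}\mathbb E_\mu(f(x,\cdot)-\eta)_+$, and let $\hat H$ be its empirical version. Fix $x$ and let $I$ be the range of $f(x,\cdot)$. Choose a minimiser $\eta_x\in I$ of $H(x,\cdot)$ with $\mu(f(x,\cdot)>\eta_x)\le\alpha$. Set
$$
u_x=(f(x,\cdot)-\eta_x)_+,\qquad \Delta(\eta)=H(x,\eta)-H(x,\eta_x),\qquad\hat\Delta(\eta)=\hat H(x,\eta)-\hat H(x,\eta_x).
$$
Then
$$
e_\alpha(x)=\alpha^{-1}(\mathbb E_{\hat\mu}u_x-\mathbb E_\mu u_x)+\min_I\hat\Delta.\tag{6}
$$

We first bound the last term, which is nonpositive. The excess $(f(x,z)-\eta)_+$ is jointly convex in $(x,\eta,z)$. Since $\Delta\ge0$, Lemma 4 gives
$$
\operatorname{Var}\big((f(x,\cdot)-\eta)_+-u_x\big)\le30M^2\alpha\,\Delta(\eta).
$$
Let $r=100M^2k/(\alpha N)$ and $[\eta_-,\eta_+]=\{\eta\in I\mid\Delta(\eta)\le r\}$. By Bernstein's inequality, with probability at least $1-6e^{-k}$ we have $|\hat\Delta-\Delta|<r$ at $\eta_-$, at $\eta_+$ and at their midpoint.

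On this event, if $\eta_+$ is not the right endpoint of $I$, then $\Delta(\eta_+)=r$ and so $\hat\Delta(\eta_+)>0=\hat\Delta(\eta_x)$. The same holds on the left. Hence the convex function $\hat\Delta$ attains its minimum over $I$ in $[\eta_-,\eta_+]$. On this interval it is at most $2r$, and at the midpoint it is at least $-r$. Reflecting a minimiser about the midpoint shows that $\min_I\hat\Delta\ge-4r$.

Next we apply Lemma 4 along the segment from $(a,\eta_a)$ to $(b,\eta_b)$. At its midpoint $H$ is at least $F_\alpha(\frac{a+b}2)$, so
$$
\operatorname{Var}(u_a-u_b)\le60M^2\alpha\,J_\alpha(a,b).\tag{7}
$$
Now (4) follows from (6), Bernstein's inequality and $\sqrt{st}\le\kappa s+t/(4\kappa)$.

Finally $\operatorname{Var}(u_a)\le\alpha$, which gives $|e_\alpha(a)|\le\sqrt{2k/(\alpha N)}+CM^2k/(\alpha N)$. Together with $|e_\alpha|\le1$ this yields (5). ∎

Inequality (7) takes the place of partial strong convexity in [6]. The function $F_\alpha$ may be affine along a segment, but then the leading term of its sampling error is constant along that segment.

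## 3 Two-stage models

*Proof of Theorem 1(i).* Let $f=c_0+V_1$, and let $F$ and $\hat F$ be the true and the empirical risk of $f(x,\cdot)$. With an absolute constant $C_1\ge2$ fixed below, define
$$
\bar x=\frac{\int_{X_0}x\,e^{-\zeta\hat F(x)}dx}{\int_{X_0}e^{-\zeta\hat F(x)}dx},\qquad\zeta=\frac n{C_1M^2B\,g(n/N)}.\tag{8}
$$
Integration is with respect to Lebesgue measure on the affine hull of $X_0$. The rule chooses $\bar x$ and solves the second stage exactly.

By scaling let $B=1$. Let $x^*$ minimise $F$, and put $\Delta=F-F(x^*)$ and $\hat\Delta=\hat F-\hat F(x^*)$. For fixed $x$ set
$$
R_\alpha=\big(|e_\alpha(x)-e_\alpha(x^*)|-\tfrac12J_\alpha(x,x^*)\big)_+,\qquad S_\alpha=\frac{\alpha NR_\alpha}{C_1M^2}.
$$
By (4) we can choose $C_1$ so that $\mathbb Ee^{S_\alpha}\le2$. Since $R_\alpha\le2$,
$$
R_\alpha\le C_1M^2\min\Big\{1,\frac{S_\alpha}{\alpha N}\Big\}\le C_1M^2\min\Big\{1,\frac n{\alpha N}\Big\}\Big(1+\frac{S_\alpha}n\Big).
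$$
Integration against $\nu$ gives $\zeta\int R_\alpha\,d\nu\le n+\bar S$. Here $\bar S$ is the average of $S_\alpha$ under the probability measure proportional to $\min\{1,n/(\alpha N)\}\,\nu(d\alpha)$. Jensen's inequality gives $\mathbb Ee^{\bar S}\le2$. Optimality of $x^*$ gives $\int J_\alpha(x,x^*)\,d\nu\le\Delta(x)/2$. Therefore
$$
\mathbb E\exp\big(\zeta|\hat\Delta(x)-\Delta(x)|\big)\le2e^{n}e^{\zeta\Delta(x)/4}.\tag{9}
$$

Put $I(s)=\int_{X_0}e^{-s\zeta\Delta}dx$. The substitution $x\mapsto x^*+(x-x^*)/8$ and convexity of $\Delta$ show that $I(1/4)\le8^nI(2)$. By (9), the integrals
$$
U_1=\int_{X_0} e^{\zeta\Delta/2-\zeta\hat\Delta}dx,\qquad U_2=\int_{X_0} e^{\zeta\hat\Delta-4\zeta\Delta}dx
$$
satisfy $\mathbb EU_1\le2(8e)^nI(2)$ and $\mathbb EU_2\le2e^nI(2)$. The Cauchy–Schwarz inequality gives $I(2)^2\le U_2\int e^{-\zeta\hat\Delta}dx$. As $e^{\zeta\Delta/2}$ is convex,
$$
e^{\zeta\Delta(\bar x)/2}\le\frac{U_1}{\int e^{-\zeta\hat\Delta}dx}\le\frac{U_1}{I(2)}\cdot\frac{U_2}{I(2)}.
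$$
Taking logarithms and then expectations, we obtain $\mathbb E\Delta(\bar x)\le12n/\zeta$. ∎

*Proof of Theorem 1(ii).* Let $X=[-1,1]^n$, $h=0$ and $z=(z_i^+,z_i^-)_{i\le n}$. We use the complete linear recourse
$$
\varphi(t)=\max\{0,t_1,\dots,t_{2n}\}=\min\{y_0\mid y_0\mathbf 1-y=t,\ y_0\ge0,\ y\ge0\}
$$
with $\mathsf Tx=(x,-x)$. The cost is $f(x,z)=\max_i\max\{0,\,z_i^+-x_i,\,z_i^-+x_i\}$.

Let $P_1$ have density proportional to $e^{-s}$ on $[-m,1]$, where $m>1$ is chosen so that $P_1((-1,1])=1/(2N)$. Then $P_1((\frac12,1])\ge1/(20N)$. Let $P_0$ be $P_1$ conditioned on $[-m,-1]$.

For a sign vector $\omega\in\{\pm1\}^n$, take independent coordinates with $z_i^{\omega_i}\sim P_1$ and $z_i^{-\omega_i}\sim P_0$. This law is log-concave, and $0\le f\le2$ on $X\times[-m,1]^{2n}$. The decision $x=\omega$ has cost $0$ almost surely.

Suppose that $\omega_ix_i\le0$ for exactly $K$ indices. Then $f(x,\cdot)>1/2$ with probability at least $1-(1-\frac1{20N})^K\ge K/(40N)$. By concavity of $g$, the excess risk is at least
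$$
\frac12\,g\Big(\frac K{40N}\Big)\ge\frac K{80n}\,g\Big(\frac nN\Big).
$$

Now draw $\omega$ uniformly. For each $i$, with probability $(1-\frac1{2N})^N\ge\frac12$, no observation of $z_i^+$ or $z_i^-$ exceeds $-1$. Given such a sample, both signs of $\omega_i$ are equally likely. Hence $\mathbb EK\ge n/4$ for every rule. ∎

General law-invariant coherent risk measures are suprema of distortion risk measures. Theorem 1(i) does not extend to them.

**Example 1.** Let $g(u)=\min\{2u,1\}$ and $\tilde g(u)=\frac34u+\min\{\frac52u,\frac14\}$. Each of $\rho_g$ and $\rho_{\tilde g}$ has the rate $1/N$ by Theorem 1. For $\max\{\rho_g,\rho_{\tilde g}\}$ there is a one-dimensional model (1) whose minimax excess risk over log-concave laws on a fixed interval is at least $cN^{-1/2}$. The computation is in the appendix.

## 4 Stability of nested models

The uniform distance between $Q_t$ and $\hat Q_t$ is typically at least of order $N^{-1/2}$. We therefore need a way of comparing convex functions that can be of second order in a perturbation and that can be passed through the recursion (3).

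**Definition 6.** For bounded convex functions $W,V$ on a convex set and $0<\lambda<1$, let
$$
d_\lambda(W,V)=\sup_{a,b}\Big\{W(b)-W(a)-\frac{V(b)-V(a_\lambda)}\lambda\Big\},\qquad a_\lambda=\lambda a+(1-\lambda)b .
$$

This number is nonnegative. It is small if every move that improves $W$ also improves $V$, almost in proportion, when carried out to the fraction $\lambda$. For instance, if $W(x)=x^2$ and $V(x)=(x-\delta)^2$ on an interval, then $d_\lambda(W,V)\le\delta^2/(1-\lambda)$.

**Lemma 7.** *Let $U,V,W$ be bounded and convex on a convex set $Y$.*

*(a) $d_\lambda(W,W)=0$, and $d_\lambda$ of a mixture of pairs is at most the corresponding mixture of the values of $d_\lambda$.*

*(b) $d_{\lambda\lambda'}(W,U)\le d_\lambda(W,V)+\lambda^{-1}d_{\lambda'}(V,U)$.*

*(c) If $h$ is proper convex and $b$ minimises $h+V$, then $(h+W)(b)\le\inf(h+W)+d_\lambda(W,V)$.*

*(d) Let $h(w,y)$ be jointly convex. Suppose that $\bar W(w)=\inf_y\{h(w,y)+W(y)\}$ and the analogous function $\bar V$ are bounded. Then $d_\lambda(\bar W,\bar V)\le d_\lambda(W,V)$.*

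*Proof.* On its domain, every convex $h$ satisfies
$$
h(b)-h(a)\le\big(h(b)-h(a_\lambda)\big)/\lambda.\tag{10}
$$
Together with linearity of the expression in Definition 6 in the pair $(W,V)$, this gives (a). For (b), apply the definition of $d_{\lambda'}(V,U)$ to the points $a_\lambda$ and $b$.

For (d), take $a=(w',y')$ and $b=(w,y)$ in the domain of $h$. Adding (10) to the defining inequality yields
$$
\bar W(w)-h(a)-W(y')\le\frac{h(b)+V(y)-\bar V(\lambda w'+(1-\lambda)w)}\lambda+d_\lambda(W,V).
$$
Now optimise over $y'$ and $y$. The same addition without the variable $w$ gives (c). ∎

### 4.1 CVaR based stages

For a function $W$ on $X\times Z$ write $\mathcal C_\alpha W(x)=\mathrm{CVaR}_\alpha[W(x,\cdot)]$, computed under $\mu$. By Lemma 7(a), expectations do not increase $d_\lambda$. For CVaR the difficulty is that $W$ and $V$ select different tail events. Log-concavity controls the effect of this change.

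**Theorem 8 (Stability under CVaR).** *Let $\mu$ be as in A3, and let $W,V$ be bounded and convex on $X\times Z$. Then*
$$
d_\lambda(\mathcal C_\alpha W,\mathcal C_\alpha V)\le\frac M\alpha\,d_\lambda(W,V).
$$

*Proof.* Put $\varepsilon=d_\lambda(W,V)$ and $U=(V-\lambda W+\lambda\varepsilon)/(1-\lambda)$. The function $U$ need not be convex, but it is bounded and Lebesgue measurable in $z$. By Definition 6,
$$
V(\lambda a+(1-\lambda)b)\le\lambda W(a)+(1-\lambda)U(b)\quad\text{for all }a,b,\qquad \lambda W+(1-\lambda)U-V\equiv\lambda\varepsilon.\tag{11}
$$
Taking $a=(x',z)$ and $b=(x,z)$, we get from monotonicity and convexity of CVaR that
$$
\mathcal C_\alpha V(\lambda x'+(1-\lambda)x)\le\lambda\,\mathcal C_\alpha W(x')+(1-\lambda)\,\mathcal C_\alpha U(x).
$$
It therefore suffices to prove, for each $x$, the reverse estimate
$$
\lambda\,\mathcal C_\alpha W(x)+(1-\lambda)\,\mathcal C_\alpha U(x)\le\mathcal C_\alpha V(x)+\frac M\alpha\lambda\varepsilon.\tag{12}
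$$
Indeed, eliminating $\mathcal C_\alpha U(x)$ between the last two inequalities gives the theorem.

Fix $x$ and regard $U,V,W$ as functions of $z$. Let $q_U,q_V,q_W$ be their quantile functions under the log-concave law $\mu^0$ from A3, and put $\bar q=\lambda q_W+(1-\lambda)q_U$.

The sets $\{W\le q_W(u)\}$ and $\{U\le q_U(u)\}$ have $\mu^0$-measure at least $1-u$. By (11), their Minkowski combination with weights $\lambda$ and $1-\lambda$ lies in $\{V\le\bar q(u)\}$. By the Prékopa–Leindler inequality, this set also has measure at least $1-u$. Together with the identity in (11) we obtain
$$
q_V\le\bar q\quad\text{on }(0,1),\qquad\int_0^1(\bar q-q_V)\,du=\lambda\varepsilon.\tag{13}
$$

Let $\eta$ be an optimal threshold in (2) for $V$ under $\mu$. There are $\eta_1,\eta_2$ with $\lambda\eta_1+(1-\lambda)\eta_2=\eta$ such that $q_W-\eta_1$ and $q_U-\eta_2$ never have opposite signs. To find them, use the conventions $q(0-)=\infty$ and $q(1+)=-\infty$, and take $u_0\in[0,1]$ with $\bar q(u_0+)\le\eta\le\bar q(u_0-)$. Then choose $\eta_1$ and $\eta_2$ between the one-sided limits of $q_W$ and $q_U$ at $u_0$.

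The function
$$
j=\lambda(W-\eta_1)_++(1-\lambda)(U-\eta_2)_+-(V-\eta)_+
$$
is nonnegative by (11). The choice of $\eta_1,\eta_2$ and (13) give
$$
\mathbb E_{\mu^0}\,j=\int_0^1\big[(\bar q-\eta)_+-(q_V-\eta)_+\big]\,du\le\lambda\varepsilon .
$$
Using $\eta_1$ and $\eta_2$ as thresholds in (2), we bound the left side of (12) by $\mathcal C_\alpha V(x)+\alpha^{-1}\mathbb E_\mu j$. Since $\mathbb E_\mu j\le M\,\mathbb E_{\mu^0}j$, inequality (12) follows. ∎

### 4.2 Distortion risk measures

For small $\alpha$ the factor $M/\alpha$ can make Theorem 8 worse than the trivial estimate in the uniform norm. We choose between the two at each level by means of a $K$-functional, as in interpolation theory. For fixed $\lambda\in[\frac12,1)$ and $\tau>0$ let
$$
K_\tau(W,V)=\inf\big\{\tau\,d_\lambda(W,V')+\|V-V'\|_\infty\ \big|\ V'\text{ bounded and convex}\big\}.
$$
Replacing $V'$ by $V$ changes $d_\lambda$ by at most $2\|V-V'\|_\infty/\lambda$. Hence
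$$
d_\lambda(W,V)\le4K_1(W,V).\tag{14}
$$

**Lemma 9.** *In the setting of Lemma 7(d), $K_\tau(\bar W,\bar V)\le K_\tau(W,V)$. In the setting of Theorem 8, with $\rho_g^\mu$ acting on the variable $z$,*
$$
K_\tau(\rho_g^\mu W,\rho_g^\mu V)\le\int K_{M\tau/\alpha}(W,V)\,\nu(d\alpha).
$$

*Proof.* Partial minimisation preserves convexity and increases neither $d_\lambda$ nor the uniform distance. This proves the first claim.

For the second, let $\delta>0$. The map $\tau\mapsto K_\tau(W,V)$ is concave and bounded by $\|W-V\|_\infty$, so it is continuous. Thus a function $V'$ that comes strictly within $\delta$ of the infimum defining $K_{M\tau/\alpha}$ does so in a neighbourhood of $\alpha$. We can therefore select such functions $V'_\alpha$ to be constant in $\alpha$ on the cells of a countable Borel partition of $(0,1]$.

These functions are uniformly bounded, so $Q'=\int\mathcal C_\alpha V'_\alpha\,\nu(d\alpha)$ is bounded and convex. By Lemma 7(a) and Theorem 8,
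$$
\tau d_\lambda(\rho_g^\mu W,Q')+\|\rho_g^\mu V-Q'\|_\infty\le\int\Big[\frac{M\tau}\alpha d_\lambda(W,V'_\alpha)+\|V-V'_\alpha\|_\infty\Big]\nu(d\alpha).
$$
Let $\delta\to0$. ∎

**Lemma 10.** *Let $f$ and $\mu$ be as in Section 2. Suppose that $f$ is $L$-Lipschitz in $x$ and that $X\subset\mathbb R^n$ has diameter at most $D$. Put $F=\rho_g^\mu f$, $\hat F=\rho_g^{\hat\mu}f$ and $\varepsilon=n\log(3+NLD)/N$. Then*
$$
\mathbb E\,K_\tau(F,\hat F)\le\frac{CM^2}{1-\lambda}\int\min\Big\{1,\sqrt{\frac\varepsilon\alpha},\frac{\tau\varepsilon}\alpha\Big\}\,\nu(d\alpha).
$$

*Proof.* Fix $\alpha$ and $a,b\in X$. The function
$$
\phi(s)=sF_\alpha(a)+(1-s)F_\alpha(b)-F_\alpha(sa+(1-s)b)
$$
is concave and vanishes at $0$ and $1$. Hence $\phi(\lambda)\ge(1-\lambda)\phi(\lambda/2)\ge(1-\lambda)J_\alpha(a_\lambda,b)$. For the pair $(F_\alpha,\hat F_\alpha)$, the expression in Definition 6 equals
$$
\big[e_\alpha(a_\lambda)-e_\alpha(b)-\phi(\lambda)\big]/\lambda .
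$$
By (4) with $\kappa=1-\lambda$, it exceeds $CM^2k/((1-\lambda)\alpha N)$ with probability at most $Ce^{-k}$.

The set $X$ has a $1/(LN)$-net with at most $(1+2NLD)^n\le e^{2N\varepsilon}$ points. Both $F_\alpha$ and $\hat F_\alpha$ are $L$-Lipschitz. Restricting to the net therefore changes $d_\lambda(F_\alpha,\hat F_\alpha)$ and $\|e_\alpha\|_\infty$ by at most $6/N$. A union bound over the net and integration of the tails, using (5) for the second estimate, give
$$
\mathbb E\,d_\lambda(F_\alpha,\hat F_\alpha)\le\frac{CM^2\varepsilon}{(1-\lambda)\alpha},\qquad
\mathbb E\|e_\alpha\|_\infty\le CM\min\{1,\sqrt{\varepsilon/\alpha}\}.
$$

Let $S$ be the set of $\alpha$ with $\tau\varepsilon/\alpha\le\min\{1,\sqrt{\varepsilon/\alpha}\}$. The choice $V'=\int_S\hat F_\alpha\,d\nu+\int_{S^c}F_\alpha\,d\nu$ yields
$$
K_\tau(F,\hat F)\le\int_S\tau\,d_\lambda(F_\alpha,\hat F_\alpha)\,d\nu+\int_{S^c}\|e_\alpha\|_\infty\,d\nu .
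$$
Taking expectations completes the proof. ∎

*Proof of Theorem 2(i).* Scale to $B=1$. Put $\varepsilon=n\ell/N$ and $\lambda=1-1/(2T)$, so that $\lambda^T\ge1/2$.

Let $Q_t^{[k]}$ be obtained from (3) with the true laws at the stages $\le k$ and the empirical laws at the stages $>k$. These functions are bounded and convex. Moreover $Q_t^{[T]}=Q_t$ and $Q_t^{[t-1]}=\hat Q_t$.

Fix $t\le k\le T$. The models $[k]$ and $[k-1]$ both use the true laws at the stages $t,\dots,k-1$. Applying the two parts of Lemma 9 alternately gives
$$
K_1\big(Q_t^{[k]},Q_t^{[k-1]}\big)\le\int K_{\tau}\big(Q_k^{[k]},Q_k^{[k-1]}\big)\,\nu_t(d\alpha_t)\cdots\nu_{k-1}(d\alpha_{k-1}),\qquad\tau=\frac{M^{k-t}}{\alpha_t\cdots\alpha_{k-1}}.
$$
The two functions on the right are the true and the empirical risk of the same integrand $\hat V_k$. This integrand depends only on the samples of the stages $>k$. Conditionally on those samples, Lemma 10 applies by A2. With (14) we obtain
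$$
\mathbb E\,d_\lambda\big(Q_t^{[k]},Q_t^{[k-1]}\big)\le CTM^{T+1}\Psi_k(\varepsilon).
$$
By Lemma 7(b),
$$
\delta_t:=d_{\lambda^{T-t+1}}(Q_t,\hat Q_t)\le2\sum_{k=t}^Td_\lambda\big(Q_t^{[k]},Q_t^{[k-1]}\big).
$$

By Lemma 7(c), the SAA decision at stage $t-1$ minimises $c_{t-1}+Q_t$ up to $\delta_t$ in every state. Risk measures are monotone and translation equivariant, so backward induction gives $\mathcal E(\hat\pi)\le\delta_1+\dots+\delta_T$. Taking expectations proves the claim. ∎

## 5 Lower bounds for nested models

The factor in Theorem 8 reflects a real effect. A risk-averse stage can narrow the interval on which a convex function turns around, while keeping part or all of its slope. Derivatives below are right derivatives.

**Lemma 11.** *Let $\psi$ be even and convex on $\mathbb R$, and let $r,\beta>0$. Let $z$ be uniform on $[-a,a]$ with $a=(1+\beta)r$. Then $\phi(x)=\rho_g[\psi(x+z)]$ is even and convex, and*
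$$
\phi'(\beta r)\ge g\Big(\frac\beta{1+\beta}\Big)\psi'(r).
$$

*Proof.* Evenness and convexity are immediate. For $x\ge0$, the quantile function of $|x+z|$ is $u\mapsto\max\{a-au,\ x+a-2au\}$. Thus
$$
\phi(x)=\int_0^1\psi\big(\max\{a-au,\ x+a-2au\}\big)\,dg(u).
$$
The integrand is nondecreasing in $x$. For $x\ge\beta r$ and $u\le\beta/(1+\beta)$, the maximum is attained by its second entry, which is at least $r$. For these $u$ the integrand grows at rate at least $\psi'(r)$. ∎

**Proposition 12.** *There is an absolute constant $c_*\in(0,\frac14]$ with the following property. Let $2\le t\le T$, $p\in(0,1]$ and $\delta=c_*\min\{1,(pN)^{-1/2}\}$. Let $\beta_1,\dots,\beta_{t-1}\in(0,\frac12]$ satisfy $\beta_1\cdots\beta_{t-1}\le\delta/2$. Then there are a model and two sequences of laws as in Theorem 2(ii) for which every rule has, under one of the sequences,*
$$
\mathbb E\,\mathcal E\ge c\,\delta\,g_t(p)\prod_{j<t}g_j\Big(\frac{\beta_j}{1+\beta_j}\Big).\tag{15}
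$$

*Proof.* *The model.* Put $r_t=1$, and for $j<t$ put $r_j=\beta_jr_{j+1}$ and $a_j=(1+\beta_j)r_{j+1}$. Then $\sum_ja_j\le3$.

The only decision is $x_0\in X_0=[-1,1]$, and $c_0=0$. At each stage $j<t$ the constraint $x_j=x_{j-1}+z_j$ is imposed at no cost, with $z_j$ uniform on $Z_j=[-a_j,a_j]$. We take $X_j=X_{j-1}+Z_j\subset[-4,4]$.

Let $m=\log(1/p)$. The cost at stage $t$ is
$$
f(x,z)=(|z-x|-m-5)_+,\qquad z\in Z_t=[-m-6,m+6].
$$
From stage $t$ on the state is $0$, and later stages carry no cost. Conditions A1 and A2 hold with $L=1$, $B=5$ and $D=8$.

*The two laws.* The sequences differ only at stage $t$, where the densities are $\theta_\pm=h_\pm/\Gamma$ with
$$
h_\pm(z)=\exp\big(-\max\{|z|,\ 2|z\mp\delta|-m\}\big)\,\chi(|z\mp\delta|)^2,\qquad\chi(y)=\min\{1,(m+5-y)_+\}.
$$
Both are log-concave. They are mirror images of each other and so have the same normalising constant $\Gamma\in[e^{-3/2},2]$.

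For $|z|\le m-\frac12$ we have $h_+=h_-$. Everywhere we have $|\sqrt{h_+}-\sqrt{h_-}|\le4\delta e^{-|z|/2}$. Hence
$$
N\int\big(\sqrt{\theta_+}-\sqrt{\theta_-}\big)^2\le CNp\delta^2\le Cc_*^2 .
$$
We fix $c_*$ so that this is at most $1/4$. By the two-point bound, for every rule there is a sign such that $\pm x_0\le0$ has probability at least $1/4$ under $\theta_\pm$.

*The value functions.* Where $|z\mp\delta|\ge m+\frac34$, the maximum in $h_\pm$ is attained by its second entry. There the density is symmetric about $\pm\delta$. Put
$$
G(y)=\Gamma^{-1}\int_y^\infty e^{m-2s}\chi(s)^2\,ds .
$$
For $|x|\le4$ and $s\ge0$ it follows that $f(x,z)>s$ has probability $G(m+5+s-|x\mp\delta|)$ under $\theta_\pm$. Since $\rho_g[Y]=\int_0^\infty g(\mu(Y>s))\,ds$ for $Y\ge0$, we obtain
$$
Q_t(x)=\psi_t(x\mp\delta),\qquad\psi_t(u)=\int_0^{|u|}g_t\big(G(m+5-v)\big)\,dv .
$$
The function $\psi_t$ is even and convex on $\mathbb R$. As $G(m+4)\ge cp$, it satisfies $\psi_t'(1)\ge c\,g_t(p)$.

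For $j<t$ define $\psi_j(x)=\rho_{g_j}[\psi_{j+1}(x+z_j)]$. Then $Q_j(x)=\psi_j(x\mp\delta)$ on $X_{j-1}$. Lemma 11 gives
$$
\psi_1'(r_1)\ge c\,g_t(p)\prod_{j<t}g_j\Big(\frac{\beta_j}{1+\beta_j}\Big),\qquad r_1\le\delta/2 .
$$
The point $\pm\delta$ is optimal. A decision with $\pm x_0\le0$ has excess risk at least $\psi_1(\delta)-\psi_1(0)\ge\frac\delta2\psi_1'(r_1)$. This proves (15). ∎

*Proof of Theorem 2(ii).* For $t=1$ we have $\Psi_1=g_1$, and Theorem 1(ii) with $n=1$ applies. Let $t\ge2$, and let $\Phi(\alpha_1,\dots,\alpha_t)$ be the integrand of $\Psi_t(1/N)$.

Put $J=\lceil\log_2N\rceil$. Replacing each $\alpha_j$ by $\max\{\alpha_j,2^{-J}\}$ does not change $\Phi$. Rounding each argument up to a power of two decreases $\Phi$ by a factor of at most $2^t$. Since $\nu_j((0,u])\le g_j(u)$, there are $u_1,\dots,u_t\in\{2^{-J},\dots,\frac12,1\}$ with
$$
\Psi_t(1/N)\le(2J+2)^t\,\Phi(u_1,\dots,u_t)\prod_{j\le t}g_j(u_j).
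$$

Put $p=u_t$, $d=\min\{1,(pN)^{-1/2}\}$ and $s=\min\{1,d/(u_1\cdots u_{t-1})\}$. Then $\Phi(u_1,\dots,u_t)=ds$. Choose $\beta_1=c_*su_1/2$ and $\beta_j=u_j/2$ for $1<j<t$. The product of these numbers is at most $c_*d/2=\delta/2$. By concavity of the $g_j$, the right side of (15) is at least $c\,3^{-t}ds\prod_{j\le t}g_j(u_j)$. ∎

*Proof of Corollary 3.* (a) The upper bound follows from $\Psi_t(\varepsilon)\le\Lambda\varepsilon$. For the lower bound take $t=T$, fix $p$ with $g_T(p)\ge pg_T'(0+)/2$, and let $\beta_j=(\delta/2)^{1/(T-1)}$. These numbers tend to $0$ as $N\to\infty$. For large $N$ the right side of (15) is therefore at least $c\Lambda p\delta^2=cc_*^2\Lambda/N$.

(b) Here every $\nu_t$ is the point mass at $\alpha$, which gives the upper bound. For the lower bound let $t=T$, $p=\alpha$ and $\beta=\alpha/(1-\alpha)\le\frac12$. Put $s=\min\{1,\delta/(2\beta^{T-1})\}$, $\beta_1=s\beta$, and $\beta_j=\beta$ for $1<j<T$. The map $y\mapsto g_1(y/(1+y))$ is concave, vanishes at $0$ and equals $1$ at $\beta$. So the right side of (15) is at least $c\delta s$, which gives the stated bound.

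(c) The lower bound follows from Theorem 1(ii). For the upper bound choose $\kappa\in[0,\gamma)$ with $s:=(1+\kappa)/2>\gamma$. The integrand of $\Psi_t(\varepsilon)$ is at most
$$
(\alpha_1\cdots\alpha_{t-1})^{-\kappa}\min\{1,(\varepsilon/\alpha_t)^s\}.
$$
Since $\nu_j((0,u])\le u^\gamma$, the first factor has a finite integral. The integral of the second is at most $\varepsilon^\gamma\int_0^1y^{-\gamma/s}dy$, and the last integral is finite. ∎

## 6 Appendix

### Proof of Lemma 4

The integrand on the right side is nonnegative, and $\operatorname{Var}_\mu\le M\operatorname{Var}_{\mu^0}$. So it suffices to treat $\mu=\mu^0$ and $M=1$.

Adding an affine function of $s$ to $u$ changes neither side. We may thus assume $\mathbb Ee^{-u_0}=\mathbb Ee^{-u_1}=1$, which implies $|u_0|,|u_1|\le1$.

Put $\bar u=(u_0+u_1)/2$ and $w=\max\{u_{1/2},-1\}$. Then $w(\frac{a+b}2)\le\frac12u_0(a)+\frac12u_1(b)$ for all $a,b\in Z$. The Prékopa–Leindler inequality gives $\mathbb Ee^{-w}\ge1$. Using $\bar u\ge w\ge-1$, we find
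$$
\frac1{8e}\mathbb E(u_0-u_1)^2\le\frac12\mathbb E\big(e^{-u_0/2}-e^{-u_1/2}\big)^2=1-\mathbb Ee^{-\bar u}\le\mathbb E\big(e^{-w}-e^{-\bar u}\big)\le e\,\mathbb E(\bar u-u_{1/2}).
$$
Finally $8e^2<60$. ∎

### Example 1: Details

Let $\xi$ have the log-concave density $\cos^2(\pi y/2)$ on $[-1,1]$, with survival function $S$. Then
$$
F(x)=\rho_g[(\xi-x)_+]=\int_x^\infty g(S(y))\,dy .
$$
Define $\tilde F$ in the same way from $\tilde g$.

We have $g<\tilde g$ on $(0,\frac15)$ and $g>\tilde g$ on $(\frac15,1)$. Hence $F<\tilde F$ at the point where $S=\frac15$. On the other hand,
$$
F(-1)=1+\mathbb E|\xi|=\tfrac32-\tfrac2{\pi^2}>\tfrac54\ge\tilde F(-1).
$$
So $F$ and $\tilde F$ agree at some $x^*$ with $\frac15<S(x^*)<1$, and their derivatives differ there. For a suitable linear first-stage cost $h$, the objective $h+\max\{F,\tilde F\}$ therefore exceeds its value at $x^*$ by at least $c|x-x^*|$.

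Take $X=[-2,2]$ and $z=\xi\pm\delta$, where $\delta$ is a small multiple of $N^{-1/2}$. The minimisers are $x^*\pm\delta$. The square root of the density is Lipschitz on $\mathbb R$, so the two-point bound applies. Every rule thus has expected excess risk at least $c\delta$ under one of the two laws.
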